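\documentclass[twocolumn]{autart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\pol}{\boldsymbol{\pi}}
\newcommand{\us}{\uu^{\mathrm{s}}}
\newcommand{\XX}{\mathbb{X}_0}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\begin{frontmatter}

\title{A Direct Proof of Asymptotic Stability for Economic MPC under Strong Discounted Strict Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In discounted economic Model Predictive Control, an optimal policy need not be stabilizing. Zanon and Gros proved that it is stabilizing over an infinite horizon if two dissipation inequalities hold, the constraint sets are compact, and the value and storage functions are bounded on them and continuous at the steady state. In this paper we give a simpler proof of their theorem. We sum only one of the two inequalities along the closed loop, and read off both the Lyapunov property and an explicit $\mathcal{KL}$ estimate. The stability argument needs no auxiliary optimal control problem and no Lyapunov theorem. Under the same assumptions, the other inequality only fixes an additive constant. Two scalar examples illustrate the role of the assumptions.
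\end{abstract}

\end{frontmatter}

\section{Introduction}

Economic Model Predictive Control (MPC) minimizes a cost which measures performance rather than the distance from a reference. Since this cost can have any sign, stability has to come from additional structure. In the undiscounted case that structure is \emph{strict dissipativity}, which allows one to pass to an equivalent problem with a positive-definite cost~\cite{Amrit2011,Diehl2011}.

Discounting complicates the picture, because even a positive-definite cost can then produce an unstable closed loop~\cite{Postoyan2017}. A discounted form of strict dissipativity was developed in~\cite{Gruene2016,Gruene2021}, and was combined in~\cite{Gaitsgory2018} with a growth condition on the value function to obtain stability results. Zanon and Gros~\cite{ZG} paired it instead with a second dissipation inequality, and called the pair \emph{Strong Discounted Strict Dissipativity} (SDSD). Their main result~\cite[Theorem~2]{ZG} states that SDSD yields a Lyapunov function and asymptotic stability, provided that the constraint sets are compact and the value and storage functions are bounded on them and continuous at the steady state.

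The proof in~\cite{ZG} and its adaptation to Markov decision processes in~\cite{Kordabad2022} are the only ones we know of, and they share one plan. The problem is replaced by an auxiliary one; the first inequality makes the auxiliary value function positive definite; the second makes it decrease; and a Lyapunov theorem gives stability.

In this paper, we prove the full theorem by summing the second inequality along the closed loop. The resulting estimate, \eqref{eq:key} below, does the work of both the first inequality and the Lyapunov theorem. In particular, under the compactness and regularity assumptions above, the second inequality alone gives asymptotic stability. The tools are elementary and classical; our contribution is to show that this theorem needs nothing more.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the proof, some consequences, and a comparison with earlier arguments. Examples follow in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusions}.

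\section{Preliminaries}
\label{sec:prelim}

The setting is that of~\cite{ZG}. The system $\x_+=\f(\x,\uu)$ has stage cost $L(\x,\uu)$ and is subject to $(\x,\uu)\in\ZZ\subset\mathbb{R}^{n_x}\times\mathbb{R}^{n_u}$. A policy $\pol$ and an initial state $\x_0$ generate the trajectory
\begin{align*}
	\uu_k=\pol(\x_k), && \x_{k+1}=\f(\x_k,\uu_k).
\end{align*}
Let $\XX$ be the set of initial states from which some policy satisfies the constraints at all times, and $\Pi$ the set of policies which do so from every $\x_0\in\XX$. Tails of feasible trajectories are feasible, so these policies keep the state in $\XX$.

For $\gamma\in\,]0,1[$, the value function is
\begin{align}
	\label{eq:V}
	V(\x_0):=\min_{\pol\in\Pi}\ \sum_{k=0}^\infty\gamma^kL(\x_k,\uu_k).
\end{align}
We write $\pol_\star$ for any policy attaining the minimum on $\XX$; as in~\cite{ZG}, its existence is part of the setting. Splitting off the first term of the series shows that, along its trajectories,
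\begin{align}
	\label{eq:bellman}
	L(\x_k,\uu_k)=V(\x_k)-\gamma V(\x_{k+1}).
\end{align}
We fix a steady state $(\x^{\mathrm{s}},\us)\in\ZZ$, shift the cost so that it vanishes there, and place the origin at $\x^{\mathrm{s}}$. Thus
\begin{align*}
	\f(0,\us)=0, && L(0,\us)=0, && 0\in\XX.
\end{align*}

The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty[$ which vanish at zero, and $\mathcal{K}_\infty$ of the unbounded ones among them. The latter class is closed under composition and inversion. A continuous function $\beta$ is in $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal{K}$ for each $t\geq0$ and $\beta(r,\cdot)$ decreases strictly to zero for each $r>0$.

\begin{Definition}
	The origin is \emph{asymptotically stable} under $\pol_\star$ if, for some $\beta\in\mathcal{KL}$,
	\begin{align*}
		\|\x_k\|\leq\beta(\|\x_0\|,k), && \forall\,\x_0\in\XX,\ k\geq0.
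	\end{align*}
	A function $W$ is a \emph{Lyapunov function} for $\pol_\star$ if, for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal{K}$ and all $\x\in\XX$,
	\begin{gather*}
		\alpha_1(\|\x\|)\leq W(\x)\leq\alpha_2(\|\x\|),\\
		W(\f(\x,\pol_\star(\x)))-W(\x)\leq-\alpha_3(\|\x\|).
	\end{gather*}
\end{Definition}

\subsection{Dissipativity and the Modified Cost}

Given a storage function $\lambda$, the discounted theory~\cite{Gaitsgory2018,Gruene2016,Gruene2021} works with the modified cost
\begin{align*}
	\hat L(\x,\uu):=L(\x,\uu)+\lambda(\x)-\gamma\lambda(\f(\x,\uu)).
\end{align*}
Discounted strict dissipativity means that $\hat L(\x,\uu)\geq\rho(\|\x\|)$ for some $\rho\in\mathcal{K}$. We call~\eqref{eq:V} with $\hat L$ in place of $L$ the \emph{modified problem}, and denote its value function by $\hat V$. We need these objects only because they appear in the statement of~\cite[Theorem~2]{ZG}.

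\section{Stability from One Dissipation Inequality}
\label{sec:main}

In this section, we state the hypotheses of~\cite{ZG} and prove the stability theorem. We then use the same summation to recover the two companion theorems of~\cite{ZG}, and close by comparing our argument with earlier ones.

\begin{Assumption}
	\label{ass:compact}
	The cost $L$ is finite on $\ZZ$, and both $\ZZ$ and $\XX$ are compact.
\end{Assumption}

\begin{Assumption}[SDSD]
	\label{ass:sdsd}
	For some $\rho\in\mathcal{K}$ and some function $\lambda$ which is bounded on bounded sets and continuous at the origin, with $\lambda(0)=0$, the inequalities
	\begin{subequations}
	\begin{align}
		(i)\quad & L(\x,\uu)+\lambda(\x)-\gamma\lambda(\x_+)\geq\rho(\|\x\|), \label{eq:i}\\
		(ii)\quad & L(\x,\uu)+\lambda(\x)-\lambda(\x_+) \nonumber\\
		&\hspace{4em}+(\gamma-1)V(\x_+)\geq\rho(\|\x\|) \label{eq:ii}
	\end{align}
	\end{subequations}
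	hold whenever $(\x,\uu)\in\ZZ$ and $\x_+=\f(\x,\uu)\in\XX$.
\end{Assumption}

\begin{Assumption}
	\label{ass:V}
	On $\XX$, the function $V$ is bounded, and it is continuous at the origin.
\end{Assumption}

In~\cite{ZG} the inequalities are imposed on all of $\ZZ$. Restricting them to $\x_+\in\XX$, where $V$ is defined, can only weaken the hypothesis. By Assumption~\ref{ass:sdsd}(ii) we mean Assumption~\ref{ass:sdsd} without~\eqref{eq:i}. Since $\ZZ$ is bounded, the values of $\rho$ at large arguments play no role, and we take $\rho\in\mathcal{K}_\infty$.

\subsection{Asymptotic Stability}

Our Lyapunov function is
\begin{align*}
	W(\x):=V(\x)+\lambda(\x)-V(0).
\end{align*}
It is bounded on $\XX$, and continuous and zero at the origin. Any such function satisfies
\begin{align}
	\label{eq:upper}
	W(\x)\leq\alpha(\|\x\|)\ \text{ on }\XX, \quad\text{for some }\alpha\in\mathcal{K}_\infty.
\end{align}
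For completeness, we recall a standard construction. The function $\omega(r):=\sup\{W(\x)\,|\,\x\in\XX,\ \|\x\|\leq r\}$ is bounded and nondecreasing, and tends to $\omega(0)=0$ as $r\to0$. Hence $\alpha(r):=r+\int_1^2\omega(rs)\,\mathrm{d}s$ is strictly increasing and lies between $r+\omega(r)$ and $r+\omega(2r)$. These bounds give continuity at zero. For $r>0$, continuity follows by writing the integral as $\frac1r\int_r^{2r}\omega(s)\,\mathrm{d}s$.

The two parts of the next theorem together contain all of~\cite[Theorem~2]{ZG}.

\begin{theorem}[Asymptotic Stability]
	\label{thm:main}
	Let Assumptions~\ref{ass:compact}, \ref{ass:sdsd}(ii) and~\ref{ass:V} hold.

	(a) For every optimal policy, $W$ is a Lyapunov function and the origin is asymptotically stable, with
	\begin{align}
		\label{eq:beta}
		\beta(r,t)=\kappa^{-1}\!\left(\frac{\alpha(r)}{t+1}\right), && \kappa:=\rho\circ\alpha^{-1}\circ\rho.
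	\end{align}

	(b) If~\eqref{eq:i} holds as well, then $V(0)=0$ and $W=\hat V$, and the modified problem has the same optimal policies as~\eqref{eq:V}.
\end{theorem}

\begin{pf}
	(a) Take an optimal trajectory from any $\x_0\in\XX$. Substituting~\eqref{eq:bellman} into~\eqref{eq:ii} gives
	\begin{align}
		\label{eq:decrease}
		\rho(\|\x_k\|)\leq W(\x_k)-W(\x_{k+1}).
	\end{align}
	The right-hand side telescopes and $W$ is bounded, so $\sum_k\rho(\|\x_k\|)<\infty$. Hence $\x_k\to0$, and $W(\x_k)\to0$ by continuity. Summing~\eqref{eq:decrease} from any time $j$ onward therefore yields
	\begin{align}
		\label{eq:key}
		\sum_{k=j}^\infty\rho(\|\x_k\|)\leq W(\x_j)\leq\alpha(\|\x_j\|).
	\end{align}
	In particular $\rho(\|\x_0\|)\leq W(\x_0)\leq\alpha(\|\x_0\|)$. Together with~\eqref{eq:decrease}, this makes $W$ a Lyapunov function.

	Now fix $k$. For every $j\leq k$, \eqref{eq:key} gives $\rho(\|\x_k\|)\leq\alpha(\|\x_j\|)$, that is, $\kappa(\|\x_k\|)\leq\rho(\|\x_j\|)$. Adding these $k+1$ inequalities and using~\eqref{eq:key} again, we find
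	\begin{align*}
		(k+1)\,\kappa(\|\x_k\|)\leq\sum_{j=0}^k\rho(\|\x_j\|)\leq\alpha(\|\x_0\|).
	\end{align*}
	This is $\|\x_k\|\leq\beta(\|\x_0\|,k)$, and $\beta\in\mathcal{KL}$ because $\alpha,\kappa\in\mathcal{K}_\infty$.

	(b) By~(a), the optimal trajectory from the origin stays there. Thus~\eqref{eq:bellman} and~\eqref{eq:i} give $(1-\gamma)V(0)=L(0,\pol_\star(0))\geq0$, while~\eqref{eq:ii} at $(0,\us)$ gives $(1-\gamma)V(0)\leq0$. So $V(0)=0$. Finally, for every policy in $\Pi$,
	\begin{align*}
		\sum_{k=0}^{N-1}\gamma^k(\hat L-L)(\x_k,\uu_k)=\lambda(\x_0)-\gamma^N\lambda(\x_N),
	\end{align*}
	which tends to $\lambda(\x_0)$. The two objectives differ by this policy-independent amount, so they have the same minimizers and $\hat V=V+\lambda=W$.
	$\hfill\qed$
\end{pf}

Inequality~\eqref{eq:i} was used only at the point $(0,\pol_\star(0))$, and only to evaluate a constant. It carries no further information.

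\begin{Corollary}
	\label{cor:redundant}
	Under Assumptions~\ref{ass:compact}, \ref{ass:sdsd}(ii) and~\ref{ass:V}, inequality~\eqref{eq:i} holds, with the same $\lambda$ and $\rho$, if and only if $V(0)=0$.
\end{Corollary}
\begin{pf}
	Necessity is in Theorem~\ref{thm:main}(b). If $V(0)=0$, the left-hand side of~\eqref{eq:i} exceeds that of~\eqref{eq:ii} by $(1-\gamma)W(\x_+)$, which is nonnegative by Theorem~\ref{thm:main}(a).
	$\hfill\qed$
\end{pf}

Under these assumptions one can always arrange $V(0)=0$: choose $\pol_\star(0)$ as the steady-state input, and subtract the constant $L(0,\pol_\star(0))$ from $L$. This changes neither the optimal policies nor the left-hand side of~\eqref{eq:ii}.

\subsection{Undiscounted Equivalent and Optimal Steady State}

Applying the same summation to suboptimal policies recovers~\cite[Theorems~3 and~4]{ZG}. These concern the cost
\begin{align*}
	\tilde L(\x,\uu):=L(\x,\uu)+(\gamma-1)V(\f(\x,\uu)).
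\end{align*}
Here, unlike above, we use the standard Bellman inequality of dynamic programming: for any $\pol\in\Pi$ and $\x_0\in\XX$,
\begin{align*}
	a_k:=L(\x_k,\uu_k)+\gamma V(\x_{k+1})-V(\x_k)\geq0.
\end{align*}

\begin{theorem}
	Let Assumptions~\ref{ass:compact}--\ref{ass:V} hold. Minimizing $\sum_{k=0}^\infty\tilde L(\x_k,\uu_k)$ over $\Pi$ gives the same value function and optimal policies as~\eqref{eq:V}. Moreover, $(0,\us)$ minimizes $\tilde L$ over the steady states in $\ZZ$.
\end{theorem}
\begin{pf}
	For any $\pol\in\Pi$, telescoping gives
	\begin{align*}
		\sum_{k=0}^\infty\gamma^kL(\x_k,\uu_k)&=V(\x_0)+\sum_{k=0}^\infty\gamma^ka_k,\\
		\sum_{k=0}^{N-1}\tilde L(\x_k,\uu_k)&=V(\x_0)-V(\x_N)+\sum_{k=0}^{N-1}a_k,
	\end{align*}
	and~\eqref{eq:ii} reads $\rho(\|\x_k\|)\leq a_k+W(\x_k)-W(\x_{k+1})$. If $\sum_ka_k<\infty$, then $\x_N\to0$ as before, so $V(\x_N)\to V(0)=0$. If $\sum_ka_k=\infty$, the bounded term $V(\x_N)$ has no effect on the limit. In both cases the undiscounted cost is $V(\x_0)+\sum_ka_k$. Each objective is therefore at least $V(\x_0)$, with equality exactly when all $a_k$ vanish, as they do for $\pol_\star$.

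	At a steady state in $\ZZ$ the storage terms in~\eqref{eq:ii} cancel, leaving $\tilde L(\x,\uu)\geq\rho(\|\x\|)\geq0=\tilde L(0,\us)$.
	$\hfill\qed$
\end{pf}

\subsection{Relationship with Earlier Proofs}

The function $V+\lambda$ and its decrease~\eqref{eq:decrease} under SDSD are taken from~\cite{ZG}. The bound~\eqref{eq:upper} and the telescoping identity in part~(b) are also known; in~\cite{ZG} the corresponding results are quoted from~\cite[Proposition~B.25]{Rawlings2017} and from~\cite{Gruene2016,Gruene2021}. Our stability argument removes three other ingredients of the earlier proofs.

\emph{The modified problem.} In~\cite{Kordabad2022,ZG} its equivalence with~\eqref{eq:V} must be available first, since the lower bound is proven for $\hat V$ while~\eqref{eq:ii} involves $V$. Part~(a) never refers to this problem. Part~(b) mentions it only to match the original statement.

\emph{The first inequality.} Both earlier proofs obtain the lower bound from~\eqref{eq:i}, and in~\cite[Section~3.2]{ZG} this inequality is described as necessary for that purpose. The closest observation to ours is in~\cite[Section~3.4]{ZG}, where~\eqref{eq:i} is traded for the extra hypothesis $V(\x_k)\to0$, regarded there as a weak form of stability. Our proof shows that $V(\x_k)\to V(0)$ is automatic. The algebraic step in Corollary~\ref{cor:redundant} appears in the proof of~\cite[Theorem~4]{Kordabad2022}, where nonnegativity of $V+\lambda$ is built into a parametrization rather than deduced from~\eqref{eq:ii}.

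\emph{The Lyapunov theorem.} The proof in~\cite{ZG} ends at the decrease condition and leaves the $\mathcal{KL}$ estimate to general theory, while~\cite{Kordabad2022} quotes a Lyapunov lemma. The usual route to the estimate derives a scalar recursion for $W(\x_k)$, compares it with a monotone one, and bounds the solutions of the latter by a $\mathcal{KL}$ function; see, e.g.,~\cite{GruenePannek2017}. Here two applications of~\eqref{eq:key} give the closed form~\eqref{eq:beta}.

The devices we use instead have their own history. Substituting the Bellman identity of the original problem into~\eqref{eq:ii} is done in~\cite{Kordabad2022}. Accumulating a strict dissipation inequality to obtain convergence is standard, and~\cite{Faulwasser2021} contains an undiscounted, continuous-time analogue of the first inequality in~\eqref{eq:key}. Summability criteria for uniform asymptotic stability are studied in general in~\cite{Teel2010}. Comparing the last state with each earlier one and then summing is the device familiar from the Datko--Pazy theorem for linear semigroups~\cite[Section~4.4]{Pazy1983}.

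\section{Examples}
\label{sec:examples}

The first example shows that boundedness cannot simply be dropped from Theorem~\ref{thm:main}(a). The second shows that the constant $V(0)$ in $W$ is needed when~\eqref{eq:i} is absent.

\subsection{An Unconstrained Linear Quadratic Problem}

Let $x_+=3x+u$, $L=x^2+u^2$ and $\gamma=1/8$, without constraints. Then
\begin{align*}
	L(x,u)+4\gamma x_+^2-4x^2=\tfrac32(x+u)^2.
\end{align*}
A trajectory of finite cost has $\gamma^kx_k^2\to0$, so its cost equals $4x_0^2+\frac32\sum_k\gamma^k(x_k+u_k)^2$. The policy $u=-x$ gives $x_+=2x$ and has finite cost. It is therefore optimal but not stabilizing, and $V(x)=4x^2$.

Nevertheless~\eqref{eq:ii} holds with $\lambda(x)=-5x^2$, since its left-hand side is
\begin{align*}
	u^2-4x^2+\tfrac32(3x+u)^2=\tfrac75x^2+\tfrac52\left(u+\tfrac95x\right)^2.
\end{align*}
Here $W(x)=-x^2$ decreases along the closed loop, but it is unbounded below. The instability under~\eqref{eq:ii} alone reported in~\cite[Section~4.1]{ZG} also concerns an unconstrained regulator. It lies outside Assumptions~\ref{ass:compact} and~\ref{ass:V}, and so does not conflict with Theorem~\ref{thm:main}.

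\subsection{A Suboptimal Steady-State Input}

Let $x_+=0$, $L=x^2-u$, $\ZZ=[-1,1]\times[0,1]$ and $u^{\mathrm{s}}=0$. The optimal input is $u=1$, so $V(x)=x^2-(1-\gamma)^{-1}$. With $\lambda=0$ and $\rho(r)=r^2$, inequality~\eqref{eq:ii} reduces to $u\leq1$, and Theorem~\ref{thm:main}(a) applies with $W(x)=x^2$. Inequality~\eqref{eq:i} fails at $(0,1)$ for every $\lambda$ with $\lambda(0)=0$, in agreement with Corollary~\ref{cor:redundant}. It is restored by choosing $u^{\mathrm{s}}=1$ and adding $1$ to $L$.

\section{Conclusions}
\label{sec:conclusions}

We have proven the stability theorem of Zanon and Gros by summing one dissipation inequality along optimal trajectories. For compact constraint sets, and value and storage functions which are bounded on them and continuous at the steady state, this sum gives both a Lyapunov function and an explicit $\mathcal{KL}$ estimate. The other inequality of SDSD then amounts to a normalization of the cost.

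The remaining inequality still involves the value function, and our argument does not make it easier to verify. We have also not addressed finite horizons or stochastic dynamics.

\end{document}
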